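# Optimal Horizon Dependence for On-Policy Mixing-Regularized Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizing toward a policy that mixes in $m$ steps gives the average-reward Bellman operator a contraction rate $\tilde\beta$ and an effective horizon $H=m/\tilde\beta$. Roger et al. (2026) showed that Q-learning along one trajectory of its own greedy policies then finds the regularized fixed point, at a cost proportional to $H^4$ for a given noise scale. We reduce this factor to $H^2$ under the same assumptions, for every admissible regularizer and every accuracy. The algorithm is model-free, updates one entry per transition, and always follows the greedy policy of its current table. A lower bound matches our leading term up to logarithms, even for learners that have a generative model. We also exhibit instances on which following the mixing policy is slower than acting greedily by a factor of order $H$, up to logarithms. The proof turns a regret-type inequality into a uniform error bound by repeatedly halving the level sets of the error.

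## 1 Introduction

To estimate a Q-function uniformly from one trajectory, a learner must collect data at every state-action pair. The usual analysis finds how many samples each pair needs and divides by the smallest visitation probability. This is expensive in the framework of Roger et al. (2026), where the guaranteed visitation probability is itself proportional to $\tilde\beta$. Their synchronous and single-trajectory bounds are

$$\tilde O\Big(\frac{|\mathcal S||\mathcal A|\,mH^3\bar w^2}{\varepsilon^2}\Big)\qquad\text{and}\qquad \tilde O\Big(\frac{H^4\bar w^2}{\bar\gamma\,\eta_{\min}\,\varepsilon^2}\Big),\tag{1}$$

with constants recalled in Section 3. Since $H$ can be exponential in $m$ and in the inverse temperature, its exponent matters.

Variance reduction lowers the number of samples per pair, but leaves the division in place. This leads to the question:

*Must a learner that follows its own greedy policies pay for slow mixing twice, once through contraction and once through exploration?*

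We show that it need not. Errors accumulate over $H$ steps only in regions where the greedy policy stays for that long, and an optimistic learner collects data while it stays there. Our contributions are as follows.

- **A quadratic on-policy rate.** Theorem 1 improves the second bound in (1) by at least a factor $H^2$, up to logarithms. For unit rewards, the worst-case horizon dependence drops from $H^6$ to $H^3$.
- **Other settings.** The same proof improves the first bound in (1) (Corollary 1). Without regularization and under a one-step Doeblin condition, it saves one power of the horizon over the best single-trajectory bound we know of (Corollary 2).
- **Lower bounds.** The leading term is optimal up to logarithms for every $m$, even with a generative model (Theorem 2). No estimator that uses a trajectory of the mixing policy can attain our rate (Theorem 3).

## 2 Background on Regularized Average-Reward MDPs

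The state and action sets $\mathcal S,\mathcal A$ are finite. The reward $r$ is known and the kernel $p$ is unknown. For a pair $x=(s,a)$, write $P_xV=\sum_{s'}p(s'|x)V(s')$. A policy $\pi$ has a state kernel $P_\pi$ and a pair kernel $K_\pi(s',a'|x)=p(s'|x)\pi(a'|s')$. We use $\|f\|_{\rm sp}=\max f-\min f$ and $\|Q\|_{\rm asp}=\max_s\|Q(s,\cdot)\|_{\rm sp}$.

Given regularizers $\Omega_s$ and a temperature $\tau$, define

$$\Omega^*(Q)(s)=\max_{\pi\in\Delta(\mathcal A)}\{\langle\pi,Q(s,\cdot)\rangle-\tau\Omega_s(\pi)\},\qquad \mathcal T(Q)=r+P\,\Omega^*(Q).$$

The maximizer is the greedy policy $\pi_Q(\cdot|s)$. As a function of $Q(s,\cdot)$, the value $\Omega^*(Q)(s)$ is convex and monotone, and commutes with adding constants. For strongly convex $\Omega_s$, its gradient is $\pi_Q(\cdot|s)$ (Geist et al., 2019). Hence

$$\Omega^*(Q)(s)-\Omega^*(Q')(s)\le\langle\pi_Q(\cdot|s),(Q-Q')(s,\cdot)\rangle,\tag{2}$$

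$$\mathcal T(Q)-\mathcal T(Q')=K_{\bar\pi}(Q-Q'),\qquad \bar\pi=\int_0^1\pi_{Q'+u(Q-Q')}\,du.\tag{3}$$

Identity (3) is Lemma G.2(i) of Roger et al. (2026).

## 3 Mixing-Regularized MDPs

### 3.1 Assumptions

We use exactly the hypotheses of Theorems 1 and 2 of Roger et al. (2026).

**Assumption 1 (Mixing policy).** There are a full-support policy $\mu$, an integer $m\ge1$, a constant $\beta_m>0$ and a full-support distribution $\nu$ with the following property. Starting from any pair and then following $\mu$, we have $\mathbb P(s_m=s)\ge\beta_m\nu(s)$ for all $s$.

**Assumption 2 (Regularizer).** The temperature is positive. Each $\Omega_s$ is proper, closed, strongly convex and finite at $\mu(\cdot|s)$. For every finite $R$,

$$\gamma_\Omega(R):=\inf\{\pi_Q(a|s)/\mu(a|s):\ \|Q\|_{\rm asp}\le R,\ (s,a)\in\mathcal S\times\mathcal A\}>0.$$

By their Theorem G.1, the equation $\mathcal T(Q^*)=Q^*+\rho$ has a solution. The gain $\rho$ is unique, and $Q^*$ is unique up to a constant. Its span stays bounded when $r$ ranges over a bounded set. Throughout, $Q^*$ denotes this regularized solution and $V^*=\Omega^*(Q^*)$.

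### 3.2 Mixing Properties

The learner starts with a table $Q^{\rm init}$ and a bound $e_0\ge\|Q^{\rm init}-Q^*\|_{\rm sp}$. Fix any $0<\bar\gamma\le\gamma_\Omega(\|Q^*\|_{\rm asp}+2e_0)$. The bounds (1) take equality in both places. Set

$$\tilde\beta=\beta_m\bar\gamma^{m-1},\quad H=\frac m{\tilde\beta},\quad \nu_{\min}=\min_s\nu(s),\quad \eta_{\min}=\min_{s,a}\nu(s)\mu(a|s),\quad q=\bar\gamma\tilde\beta\eta_{\min}.$$

Call a policy *dominating* if $\pi\ge\bar\gamma\mu$. The policy $\pi_Q$ is dominating whenever $\|Q-Q^*\|_{\rm sp}\le2e_0$.

**Lemma 1 (Contraction and coverage; Roger et al., 2026).**

1. If $\pi$ is dominating, then $\|K_\pi^mf\|_{\rm sp}\le(1-\tilde\beta)\|f\|_{\rm sp}$ for all $f$.
2. Suppose all actions are drawn from dominating policies, which may depend on the past. Given the history up to $x_t=(s_t,a_t)$, we have $\mathbb P(s_{t+m}=s)\ge\tilde\beta\nu(s)$ and $\mathbb P(x_{t+m}=x)\ge q$ for all $s$ and $x$.

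The noise scale in (1) is $\bar w=\|Q^*\|_{\rm sp}+2e_0+\|\Omega^*(0)\|_{\rm sp}$. We separate it into a value scale and a reward scale:

$$w=\|V^*\|_{\rm sp},\qquad w_e=w+2e,\qquad \bar r=\rho_+-\rho_-,$$

where $\rho_-=\min r+\min\Omega^*(0)$ and $\rho_+=\max r+\max\Omega^*(0)$. Also put $W=V^*-\min V^*$ and $\sigma^2(x)=\operatorname{Var}_{p(\cdot|x)}V^*$.

**Lemma 2 (Scales and variance).**

1. We have $\rho_-\le\rho\le\rho_+$. For $e\le e_0$, we have $w_e\le\bar w$ and $\bar r+e\le2\bar w$.
2. We have $\|Q^*\|_{\rm sp}\le H\bar r$ and $w\le2H\bar r$.
3. If $\|Q-Q^*\|_\infty\le e$ and $\pi=\pi_Q$, then for all $s$,
$$\sum_a\pi(a|s)\sigma^2(s,a)\le P_\pi W^2(s)-W^2(s)+2w(\bar r+2e).$$

Both lemmas are proved in Appendix B.

## 4 Algorithms and Finite-Time Analysis

The algorithm is a short sequence of *runs*. Each has at most $2N$ transitions and starts in the state where the previous one ended. For $\varepsilon\in(0,e_0)$ and $\delta\in(0,1)$, set

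$$L=8m\lceil1/\tilde\beta\rceil,\qquad n_{\rm run}=\Big\lceil\log_2\frac{e_0}\varepsilon\Big\rceil+\Big\lceil\log_{4/3}\Big(1+\frac{16L\bar r}\varepsilon\Big)\Big\rceil,\qquad \iota=\Big\lceil\log_2\frac{32N^2|\mathcal S||\mathcal A|n_{\rm run}}\delta\Big\rceil.$$

Note that $8H\le L\le16H$. The proofs for this section are in Appendix C.

### 4.1 Optimistic Descent

A run produces decreasing tables $Q_0\ge Q_1\ge\cdots$, with values $V_t=\Omega^*(Q_t)$. At step $t$ it needs an upper estimate $Y_t$ of $P_{x_t}V_t$. We build one by adapting the dyadic decomposition of Chen et al. (2026b) to a trajectory.

For $u\ge1$, let $u^-$ be $u$ with its lowest nonzero binary digit set to zero. Let $\mathcal C(t)$ consist of the positive terms of $t,t^-,(t^-)^-,\dots$, with $\mathcal C(0)=\emptyset$. Then

$$V_t=V_0-\sum_{u\in\mathcal C(t)}D_u,\qquad D_u:=V_{u^-}-V_u\ge0.$$

Let $n_{t,u}\ge1$ count the times $k\in[u,t]$ with $x_k=x_t$. Let $\hat P_{t,u}$ be the empirical law of the corresponding successors, and let $\hat v_t$ be the variance of $V_0$ under $\hat P_{t,0}$. For a tolerance $e$, define

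$$Y_t=\hat P_{t,0}V_0+\sqrt{\frac{2\hat v_t\iota}{n_{t,0}}}+\frac{3\iota\|V_0\|_{\rm sp}}{n_{t,0}}-\sum_{u\in\mathcal C(t)}\Big(\sqrt{\hat P_{t,u}D_u}-\sqrt{\frac{2e\iota}{n_{t,u}}}\Big)_+^2.\tag{4}$$

An index $u$ belongs to $\mathcal C(t)$ during a single time interval, which starts at $t=u$. Running sums and snapshots therefore implement (4) with $O(|\mathcal S||\mathcal A|\log N)$ stored numbers.

> **Algorithm 1: Descent$(U,e,g,\lambda)$**
>
> Set $Q_0=U$. For $t=0,\dots,2N-1$:
> 1. Draw $a_t\sim\pi_{Q_t}(\cdot|s_t)$ and observe $s_{t+1}$.
> 2. Set $y_t=(1-\lambda)\,(r(x_t)-g+Y_t)+\lambda\,(U(x_t)-e)$.
> 3. If $\lambda=0$ and $y_t<U(x_t)-e$, stop and **reject**.
> 4. Set $Q_{t+1}(x_t)=\min\{Q_t(x_t),y_t\}$ and keep the other entries.
>
> Return $Q_{2N}$.

A run with $\lambda=0$ is a *test*, which checks whether $g$ exceeds the gain. A run with $\lambda=1/L$ is a *refinement*, which solves a discounted problem anchored at $U-e$.

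### 4.2 On-Policy Ω-Regularized Q-Learning

> **Algorithm 2: On-policy Ω-regularized Q-learning**
>
> Set $U=Q^{\rm init}$, $e=e_0$ and $[g_-,g_+]=[\rho_-,\rho_+]$. While $e>\varepsilon$:
> 1. Set $\xi=e/(64L)$.
> 2. While $g_+-g_->4\xi$, run Descent$(U,e,g,0)$ with $g=(g_-+g_+)/2$. If it rejects, set $g_+=g$. Otherwise set $g_-=g-\xi$.
> 3. Replace $U$ by Descent$(U,e,g_-,1/L)$, and halve $e$.
>
> Return $U$.

**Theorem 1 (Single trajectory).** Let Assumptions 1 and 2 hold. There is a universal constant $C$ such that, if

$$N\ge C\iota^6\left[\frac{|\mathcal A|\,H^2\,w_\varepsilon(\bar r+\varepsilon)}{\nu_{\min}\,\varepsilon^2}+\frac1q\Big(m+\frac{w_\varepsilon^2}{\varepsilon^2}\Big)\right],\tag{5}$$

then the following hold with probability at least $1-\delta$, from any initial state.

1. Algorithm 2 returns $U$ with $\|U-Q^*\|_{\rm sp}\le\varepsilon$, after at most $2Nn_{\rm run}$ transitions.
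2. While the tolerance is $e$, every action is drawn from the greedy policy of a table within span distance $2e$ of $Q^*$.

In particular, the sample complexity is at most

$$\tilde O\Big(\frac{H^2\bar w^2}{\bar\gamma\,\eta_{\min}\,\varepsilon^2}\Big).\tag{6}$$

The constants in (6) are the same as in (1), including the radius at which $\gamma_\Omega$ is evaluated. In the sharper form (5), the coverage cost $1/q$ no longer multiplies the factor $H^2$ caused by error propagation.

The main step of the proof is a counting argument. Let $B$ be the set of states whose value error exceeds a level $\ell$, and let $B'$ be the set where it still exceeds $\ell+\zeta$ some time later. The trajectory enters $B'$ at a rate of at least order $\nu_{\min}|B'|/H$. Because actions are greedy, each entry is followed by Bellman residuals of expected total size at least $\zeta$, all incurred inside $B$. Each pair can supply only a bounded total residual. After enough time, this forces $|B'|\le|B|/2$ in expectation. Logarithmically many repetitions leave no state with a large error.

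### 4.3 Other Settings

**Corollary 1 (Generative model).** Under Assumptions 1 and 2, a variant of Algorithm 2 is $\varepsilon$-accurate with probability $1-\delta$ after $\tilde O\big(|\mathcal S||\mathcal A|H^2w_\varepsilon(\bar r+\varepsilon)/\varepsilon^2\big)$ queries to a generative model.

**Corollary 2 (No regularization).** Suppose that $r\in[0,1]$, that $\varepsilon<1$, and that $p(\cdot|x)\ge\beta\nu$ for all $x$, with $\nu$ of full support. Run Algorithm 2 with the hard maximum, $Q^{\rm init}=0$, $e_0=1/\beta$, $m=1$ and $\tilde\beta=\beta$. Draw actions uniformly in the last $N$ steps of each refinement. With probability $1-\delta$, it estimates the unregularized relative Q-function to span error $\varepsilon$, from one trajectory of length $\tilde O\big(|\mathcal A|/(\nu_{\min}\beta^3\varepsilon^2)\big)$.

## 5 Hard Instances

In this section $\mu$ and $\nu$ are uniform. We use the regularizer $\mathrm{KL}(\cdot\|\mu)$ and its floored version, whose greedy policy is $\gamma_0\mu+(1-\gamma_0)\operatorname{softmax}(Q/\tau)$. Both satisfy Assumption 2 (Roger et al., 2026, Theorem K.1 and Lemma G.10). An algorithm *solves* a family of MDPs if it has span error at most $\varepsilon$ with probability at least $3/4$ on every member. The proofs are in Appendix D.

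**Theorem 2 (Lower bound with a generative model).** Fix integers $m,k\ge1$ and $n\ge2$. Fix $0<b\le\alpha\le1$ with $b\le1/(2m)$, and $0<\varepsilon\le10^{-3}$. Let the regularizer be one of the following:

- (a) the KL at any temperature $\tau\ge12m\varepsilon$, with $k=1$;
- (b) the floored KL with any $\gamma_0\in(0,1/2]$ and any sufficiently small $\tau$.

There is a family of MDPs with $2nm$ states, $2k$ actions, a common reward and a common $Q^{\rm init}$, for which

$$\beta_m=2^{-m-1}b,\qquad e_0=3\varepsilon,\qquad\bar\gamma=\gamma_\Omega(1+9\varepsilon)$$

are valid constants, $\bar r=3$, and $|w-2/\alpha|\le3\varepsilon$. Any algorithm that solves this family with $T$ adaptive queries satisfies

$$T\ge c\,\frac{|\mathcal S||\mathcal A|\,w_\varepsilon(\bar r+\varepsilon)}{m\,\tilde\beta^2\,\varepsilon^2}$$

for a universal constant $c>0$.

On these families $\nu_{\min}=1/|\mathcal S|$ and $m\le\log_2(1/\tilde\beta)$. The lower bound therefore matches Corollary 1 and the first term of (5) up to logarithms.

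If $m\ge2$, then $\tilde\beta/\bar\gamma\le b\le\alpha$, so $w_\varepsilon/\bar\gamma\le3/\tilde\beta$. The second term of (5) is then at most a constant times the first. Thus on these families Algorithm 2 is optimal up to logarithms, even among algorithms with a generative model.

Roger et al. (2026) observe that their bound improves when the data come from $\mu$. The true comparison can go the other way.

**Theorem 3 (Following the mixing policy is slower).** Let $b\in(0,1/2]$, use the KL with $\tau=1/\ln(1/b)$, and let $0<\varepsilon\le\min\{\tau/12,10^{-3}\}$. There are two MDPs with four states, two actions, a common initial state, $m=1$ and $\beta_1=b/4$ such that:

1. Algorithm 2 solves them with $\tilde O(b^{-2}\varepsilon^{-2})$ transitions.
2. Any estimator that solves them from $T$ transitions of $\mu$ needs $T\ge b^{-3}\varepsilon^{-2}/288$.

## 6 Related Work

**Estimating relative Q-functions.** The closest work is Roger et al. (2026), whose setting and constants we adopt. Without regularization, Chen et al. (2026a) obtain an $\varepsilon^{-2}$ rate under a reachability condition. For unichain MDPs with averaging time $t_{\rm avg}$, Chen et al. (2026c) prove the minimax generative rate $|\mathcal S||\mathcal A|t_{\rm avg}^3\varepsilon^{-2}$. On a trajectory of a fixed behavior policy, their leading term is $t_{\rm avg}^3\mu_\wedge^{-1}\varepsilon^{-2}$, where $\mu_\wedge$ is the smallest stationary probability of a pair.

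The discounted bound of Peng (2026) has the same coverage factor in its leading term. Nanda and Chen (2026) analyze discounted Q-learning with time-varying policies. Our main departure from the fixed-behavior bounds is that the factor due to error propagation is not divided by a stationary probability.

**Table 1.** Sample complexity multiplied by $\varepsilon^2$, up to logarithms. We take $r\in[0,1]$, $\varepsilon<1$, zero initialization and divergences to $\mu$, so that $\bar w=O(H)$. The fifth row substitutes $t_{\rm avg}=O(1/\beta)$ and $\mu_\wedge\ge\beta\nu_{\min}/|\mathcal A|$ into a result that holds under weaker assumptions.

| Setting | Result | Bound |
|---|---|---|
| Regularized, greedy trajectory | Roger et al., Theorem 2 | $H^6/(\bar\gamma\eta_{\min})$ |
| | **Theorem 1** | $H^3/(\bar\gamma\eta_{\min})$ |
| Regularized, generative model | Roger et al., Theorem 1 | $\lvert\mathcal S\rvert\lvert\mathcal A\rvert\,mH^5$ |
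| | **Corollary 1** | $\lvert\mathcal S\rvert\lvert\mathcal A\rvert\,H^3$ |
| Unregularized, $p\ge\beta\nu$, one trajectory | Chen et al. (2026c), uniform behavior | $\lvert\mathcal A\rvert/(\nu_{\min}\beta^4)$ |
| | **Corollary 2**, adaptive behavior | $\lvert\mathcal A\rvert/(\nu_{\min}\beta^3)$ |

**Where the techniques come from.** Anchoring a discounted problem at the current estimate is the $\lambda$-targeting idea of Chen et al. (2026c). Monotone variance-reduced iteration appears in Sidford et al. (2018), and its optimistic dyadic form in Chen et al. (2026b), both with a generative model. Charging the error of an optimistic learner to visited pairs is standard in regret analysis (Jaksch et al., 2010; Jin et al., 2018). Lemma 2(3) is a form of the total-variance argument of Azar et al. (2013). Bisection on the gain follows Lawler's (1976) method for optimal cycle ratios. The level-set iteration in Lemma C.5 is modeled on De Giorgi's (1957) argument for elliptic equations. We are not aware of an earlier use of it in Q-learning.

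## 7 Discussion and Limitations

Our bounds concern a new algorithm, and we do not claim them for the epoch algorithm of Roger et al. As in their results, tuning uses $m$, $e_0$ and a lower bound on $\tilde\beta$. Constants and logarithmic factors are not optimized.

The lower bounds use a uniform $\nu$. They do not show that the second term of (5) is necessary where it dominates. The regularization bias is unchanged, because the target is the same. Finally, $\tilde\beta$ can still be exponentially small, and Theorem 2 shows that no algorithm avoids this cost for span-accurate estimation.

## A Mathematical Background

Let $X_1,\dots,X_n\in[0,c]$ be i.i.d. with mean $M$. Write $\bar X$ for their average and $\hat v=n^{-1}\sum_i(X_i-\bar X)^2$. Then

$$\mathbb P\Big(|\bar X-M|>\sqrt{2\hat v\iota/n}+3c\iota/n\Big)\le3\exp(-\iota),\tag{A.1}$$

$$\mathbb P\Big(\big|\sqrt{\bar X}-\sqrt M\big|>\sqrt{c\iota/n}\Big)\le2\exp(-\iota).\tag{A.2}$$

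The first is Theorem 1 of Audibert et al. (2009). The second follows from the relative-entropy tail bound of Hoeffding (1963, Theorem 1) and the inequality $\mathrm{kl}(a,a')\ge(\sqrt a-\sqrt{a'})^2$.

## B Proofs for Section 3

**Proof of Lemma 1.** Given $x_t$, a path ending at $s_{t+m}$ contains $m-1$ further actions. Its probability is therefore at least $\bar\gamma^{m-1}$ times its probability under $\mu$. Summing over paths gives the state bound in part 2, and one more action gives the pair bound. In particular, every row of $K_\pi^m$ dominates $\tilde\beta\,\nu(s')\pi(a'|s')$, which gives part 1. ∎

**Proof of Lemma 2.** Put $V^\sharp=V^*-\Omega^*(0)$. Let $\pi^*$ and $\pi^0$ be greedy for $Q^*$ and for $0$. Both are dominating. We have $-\tau\Omega_s\le\Omega^*(0)(s)$, with equality at $\pi^0(\cdot|s)$. Therefore

$$\langle\pi^0(\cdot|s),Q^*(s,\cdot)\rangle\le V^\sharp(s)\le\langle\pi^*(\cdot|s),Q^*(s,\cdot)\rangle.\tag{B.1}$$

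In particular $\min Q^*\le V^\sharp\le\max Q^*$. Also $Q^*=f+PV^\sharp$, where $f=\mathcal T(0)-\rho$ has span at most $\bar r$.

*Part 1.* Evaluating the last identity at a maximizer and a minimizer of $Q^*$ gives $\min f\le0\le\max f$, hence $\rho_-\le\rho\le\rho_+$. The other claims follow from $w\le\|Q^*\|_{\rm sp}+\|\Omega^*(0)\|_{\rm sp}$ and $\|r\|_{\rm sp}\le\|Q^*\|_{\rm sp}+w$.

*Part 2.* Substituting (B.1) into $Q^*=f+PV^\sharp$ a total of $m-1$ times gives

$$m\min f+K_{\pi^0}^{m-1}PV^\sharp\le Q^*\le m\max f+K_{\pi^*}^{m-1}PV^\sharp.$$

All rows of $K_{\pi^0}^{m-1}P$ and $K_{\pi^*}^{m-1}P$ dominate $\tilde\beta\nu$. Thus $\|Q^*\|_{\rm sp}\le m\bar r+(1-\tilde\beta)\|Q^*\|_{\rm sp}$. It follows that $\|Q^*\|_{\rm sp}\le H\bar r$ and $w\le(H+1)\bar r\le 2H\bar r$.

*Part 3.* We have

$$V^*(s)\le\Omega^*(Q)(s)+e\le\langle\pi(\cdot|s),Q^*(s,\cdot)\rangle+\Omega^*(0)(s)+2e\le P_\pi V^*(s)+\bar r+2e.$$

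Since $0\le W\le w$, this implies $W^2\le(P_\pi W)^2+2w(\bar r+2e)$. By Jensen's inequality, $\sum_a\pi(a|s)\sigma^2(s,a)\le P_\pi W^2(s)-(P_\pi W(s))^2$. Combining the two proves the claim. ∎

## C Proofs for Section 4

### C.1 Setting and Target of a Run

Fix one run and condition on everything before it. Assume $\varepsilon<e\le e_0$ and $\|U-Q^*\|_{\rm sp}\le e$. For a refinement, also assume $\rho-4\xi\le g\le\rho$, where $\xi=e/(64L)$. The bracket in (5) decreases in $\varepsilon$, so (5) also holds with $e$ in place of $\varepsilon$ inside the bracket.

Choose the additive constant of $Q^*$ so that $U-e\le Q^*\le U$, and define

$$F(Q)=(1-\lambda)(\mathcal T(Q)-\rho)+\lambda(U-e).$$

For a test, put $Q^\circ=Q^*$. For a refinement, let $Q^\circ$ be the fixed point of the monotone sup-norm contraction $F$. In both cases $F(Q^\circ)=Q^\circ$.

**Lemma C.1 (Target).** We have $Q^*-e\le Q^\circ\le Q^*$ and $\|Q^\circ-Q^*\|_{\rm sp}\le e/8$.

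*Proof.* Only refinements need an argument. The first claim follows from $F(Q^*)\le Q^*$ and $F(Q^*-e)\ge Q^*-e$. By (3), the difference $h=Q^\circ-Q^*$ satisfies

$$h=(1-\lambda)K_{\bar\pi}h+\lambda(U-e-Q^*),$$

and $\bar\pi$ is dominating by the first claim. Expanding the Neumann series and using Lemma 1 gives

$$\|h\|_{\rm sp}\le\lambda e\sum_{j\ge0}(1-\tilde\beta)^{\lfloor j/m\rfloor}=\lambda He\le e/8.\qquad∎$$

### C.2 Noise Control and Containment

Define

$$\chi_t=3\sqrt{\frac\iota{n_{t,0}}}+4\sum_{u\in\mathcal C(t)}\sqrt{\frac{2\iota P_{x_t}D_u}{e\,n_{t,u}}},\qquad \omega_t=(\sigma(x_t)+e)\chi_t+w_e\chi_t^2.$$

To avoid conditioning on a future event, we analyze a *corrected run*. In it, $Y_t$ is replaced by its projection onto $[P_{x_t}V_t,\ P_{x_t}V_t+\omega_t]$. Driven by the same randomness, the actual and corrected runs agree until a projection changes a value. At a rejecting step we set $Q_{t+1}=Q_t$. Lemmas C.2 to C.6 concern the corrected run.

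**Lemma C.2 (Noise and containment).**

1. If $g\le\rho$, then $Q_t\ge Q^\circ$ throughout and there is no rejection. In every case $\|Q_t-Q^*\|_\infty\le e$, so $\pi_{Q_t}$ is dominating.
2. For every pair $x$, we have $\sum_{t:x_t=x}\chi_t^2\le64\iota^4$.
3. With probability at least $1-20N^2|\mathcal S||\mathcal A|2^{-\iota}$, no projection changes a value.

*Proof.* *Part 1.* Initially $Q_0=U\ge Q^\circ$. If $g\le\rho$ and $Q_t\ge Q^\circ$, then $y_t\ge F(Q_t)(x_t)\ge Q^\circ(x_t)$. This proves $Q_t\ge Q^\circ$ by induction. In a test it also gives $y_t\ge U(x_t)-e$, so no rejection occurs.

A refinement thus satisfies $Q^*-e\le Q_t\le U\le Q^*+e$. A test satisfies $U-e\le Q_t\le U$ for every $g$, by its stopping rule. In both cases $\|Q_t-Q^*\|_\infty\le e$, and therefore $0\le V_0-V_t\le2e$.

*Part 2.* Let $J=\lceil\log_2(2N)\rceil$, so that $J+1\le\iota$ and $|\mathcal C(t)|\le J$. The intervals $(u^-,u]$ have at most $J$ possible lengths, and intervals of equal length are disjoint. Hence $\sum_uD_u\le2eJ$.

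For fixed $u$ and $x$, the counts $n_{t,u}$ at the visits to $x$ are distinct integers in $[1,2N]$. Their reciprocals sum to at most $\iota$. By Cauchy–Schwarz,

$$\sum_{t:x_t=x}\chi_t^2\le(J+1)\,\iota^2\Big(9+\frac{32}e\sum_uP_xD_u\Big)\le(J+1)\,\iota^2(9+64J)\le64\iota^4.$$

*Part 3.* Fix $u$ and $x$, and condition on the history up to $s_u$. For $u\ge1$, this fixes $D_u$, which takes values in $[0,2e]$. The successors of the visits to $x$ from time $u$ onward are i.i.d. with law $p(\cdot|x)$. We pad this sequence with independent draws after the run ends.

For every $n\le2N$ and $u\ge1$, apply (A.2) to the first $n$ values of $D_u$. For $u=0$, apply (A.1) to $V_0-\min V_0$ and (A.2) to $(V_0-P_xV_0)^2$. A union bound over $(u,x,n)$ gives the stated failure probability.

Suppose all these inequalities hold. The standard deviation of $V_0$ under $p(\cdot|x)$ is at most $\sigma(x)+e$, and $\|V_0\|_{\rm sp}\le w_e$. Thus $\sqrt{\hat v_t}\le\sigma(x_t)+e+w_e\sqrt{\iota/n_{t,0}}$. The first three terms of (4) therefore exceed $P_{x_t}V_0$ by an amount between $0$ and

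$$3(\sigma(x_t)+e)\sqrt{\iota/n_{t,0}}+9w_e\iota/n_{t,0}.$$

For a subtracted term, put $M=P_{x_t}D_u$ and $h=\sqrt{2e\iota/n_{t,u}}$. The square root of that term lies in $[\sqrt M-2h,\sqrt M]$, so the term lies in $[M-4h\sqrt M,\,M]$. Summing these bounds and using $\chi_t^2\ge9\iota/n_{t,0}$ gives $0\le Y_t-P_{x_t}V_t\le\omega_t$. ∎

Put $d_t=V_t-\Omega^*(Q^\circ)$. At a non-rejecting step we have $Q_{t+1}(x_t)\le y_t$, and so

$$Q_{t+1}(x_t)-Q^\circ(x_t)\le(1-\lambda)(\rho-g+\omega_t+P_{x_t}d_t).\tag{C.1}$$

Neither Lemma C.2 nor (C.1) uses the rule by which the pairs $x_t$ are chosen.

### C.3 Drift Along Greedy Actions

Write $\mathbb E_t$ for expectation given the history up to $s_t$. Define

$$\theta=\frac\xi{10w_e(\bar r+e)},\qquad \phi_t=d_t+\theta W^2,\qquad \kappa_t=Q_t(x_t)-Q_{t+1}(x_t),$$

$$z_t=\chi_t^2/\theta+2\kappa_t+3e\,\mathbf 1\{\text{step }t\text{ rejects}\}\ \ge0.$$

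We have $1/\theta\ge10w_e\ge20e$. Each entry of the table decreases by at most $2e$ in total. Lemma C.2(2) therefore gives, for every pair $x$ and on every path,

$$\sum_{t:x_t=x}z_t\le Z:=\frac{65\iota^4}\theta=O\Big(\frac{\iota^4Hw_e(\bar r+e)}e\Big).\tag{C.2}$$

Note that $Z\ge3e$. By Lemma 2(2), $\theta w^2\le e$. Hence $\phi_t\in[0,3e]$ in a refinement and $\phi_t\in[-e,2e]$ in a test.

**Lemma C.3 (Drift).** In a refinement,

$$\phi_t(s_t)\le\mathbb E_t\big[5\xi+z_t+(1-\lambda)\phi_{t+1}(s_{t+1})\big].\tag{C.3}$$

At each executed step of a test with $g\ge\rho+\xi$,

$$\phi_t(s_t)\le\mathbb E_t\big[-\xi/2+z_t+\phi_{t+1}(s_{t+1})\big].\tag{C.4}$$

*Proof.* Put $c=4\xi$ in the first case and $c=-\xi$ in the second. Then

$$Q_{t+1}(x_t)-Q^\circ(x_t)\le c+\omega_t+(1-\lambda)P_{x_t}d_t+3e\,\mathbf 1\{\text{step }t\text{ rejects}\}.$$

At a non-rejecting step this follows from (C.1). At a rejecting step it holds because the left side is at most $e$, while $d_t\ge-e$ and $\xi\le e$.

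We combine this with three facts:

- Since $a_t\sim\pi_{Q_t}(\cdot|s_t)$, inequality (2) gives $d_t(s_t)\le\mathbb E_t[Q_t(x_t)-Q^\circ(x_t)]$.
- Monotonicity and translation equivariance of $\Omega^*$ give $d_t\le d_{t+1}+\kappa_t$.
- Young's inequality and $w_e\le1/(2\theta)$ give $\omega_t\le\theta\sigma^2(x_t)+\theta e^2+\chi_t^2/\theta$.

Together they yield

$$d_t(s_t)\le\mathbb E_t\big[c+\theta\sigma^2(x_t)+\theta e^2+z_t+(1-\lambda)d_{t+1}(s_{t+1})\big].$$

Apply Lemma 2(3) to $\mathbb E_t\sigma^2(x_t)$, and use $W^2\le(1-\lambda)W^2+\lambda w^2$. This gives

$$\phi_t(s_t)\le\mathbb E_t\big[c+z_t+(1-\lambda)\phi_{t+1}(s_{t+1})\big]+\theta\big(e^2+2w(\bar r+2e)+\lambda w^2\big).$$

Lemma 2(2) gives $\lambda w^2\le w\bar r/4$. The last term is therefore at most $5\theta w_e(\bar r+e)=\xi/2$. ∎

**Lemma C.4 (Tests).** A test with $g\ge\rho+\xi$ rejects with probability at least $1-2^{-\iota}$.

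*Proof.* Let $t_0$ be a time at which the run is still active. Sum (C.4) over all remaining steps and use (C.2). This gives

$$\tfrac\xi2\,\mathbb E_{t_0}[\text{number of remaining steps}]\le|\mathcal S||\mathcal A|Z+3e\le2|\mathcal S||\mathcal A|Z.$$

Let $M_0=\lceil8|\mathcal S||\mathcal A|Z/\xi\rceil$. By Markov's inequality, the run is still active $M_0$ steps later with conditional probability at most $1/2$. It thus lasts more than $\iota M_0$ steps with probability at most $2^{-\iota}$. Since $|\mathcal S|\le1/\nu_{\min}$, condition (5) ensures $\iota M_0<2N$. A run that ends this early has rejected. ∎

### C.4 Halving the Level Sets

**Lemma C.5 (Level sets).** Consider a refinement. Let $\ell\ge5\xi L$ and $\zeta>0$, and set $M=\lceil24|\mathcal A|Z/(\zeta\nu_{\min})\rceil$. For deterministic times $t_0$ and $t_1=t_0+ML\le N$, put

$$B=\{s:\phi_{t_0}(s)>\ell\},\qquad B'=\{s:\phi_{t_1}(s)>\ell+\zeta\}.$$

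Then $\mathbb E_{t_0}|B'|\le|B|/2$.

*Proof.* We use two properties of the update: $\phi_t(s)$ never increases, and it changes at step $t$ only if $s_t=s$. In particular $B'\subseteq B$, so we may assume that $B$ is nonempty.

*Localizing the drift.* Put $f_t=(\phi_t-\ell)_+$. For $t\ge t_0$, this function vanishes outside $B$. Since $5\xi\le\lambda\ell$, inequality (C.3) gives

$$f_t(s_t)\le\mathbb E_t\big[z_t\mathbf 1_B(s_t)+(1-\lambda)f_{t+1}(s_{t+1})\big].\tag{C.5}$$

Iterating, for $t_0\le u<t_1$,

$$f_u(s_u)\le\mathbb E_u\Big[\sum_{t=u}^{t_1-1}(1-\lambda)^{t-u}z_t\mathbf 1_B(s_t)+3e(1-\lambda)^{t_1-u}\Big].\tag{C.6}$$

*Entries into the higher level set.* Split $[t_0,t_1)$ into $M$ windows of length $L$. Let $B_j$ be the set where $\phi$ exceeds $\ell+\zeta$ at the start of window $j$. Then $B'\subseteq B_j$. Let $E_j$ be the event that the trajectory visits $B_j$ during this window, and let $u_j$ be the first such time.

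On $E_j$, the state $s_{u_j}$ has not been visited earlier in the window. Its value is unchanged since the window began, so $f_{u_j}(s_{u_j})>\zeta$.

After its first time, a window contains at least $1/\tilde\beta$ further times spaced $m$ apart. By Lemma 1(2), the conditional probability of $E_j$ at the start of the window is at least

$$1-\big(1-\tilde\beta\nu(B_j)\big)^{1/\tilde\beta}\ge\nu(B_j)/2\ge\nu_{\min}|B_j|/2.$$

*Charging the entries to $B$.* There is at most one $u_j$ per window, and $\lambda=1/L$. Hence for every $t\le t_1$,

$$\sum_{j:\ E_j\text{ holds},\ u_j\le t}(1-\lambda)^{t-u_j}\le1+\sum_{i\ge0}(1-1/L)^{iL}\le3.$$

Multiply (C.6) by the indicator of $E_j\cap\{u_j=u\}$, which is known at time $u$. Sum over $u$ and $j$, and apply (C.2) to the pairs in $B\times\mathcal A$. We obtain

$$\frac{\zeta M\nu_{\min}}2\,\mathbb E_{t_0}|B'|\le\zeta\sum_j\mathbb P_{t_0}(E_j)\le3\big(|B||\mathcal A|Z+3e\big)\le6|B||\mathcal A|Z.$$

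The choice of $M$ completes the proof. ∎

**Lemma C.6 (Refinement).** With probability at least $1-2N|\mathcal S||\mathcal A|2^{-\iota}$, a refinement satisfies $\|Q_{2N}-Q^*\|_{\rm sp}\le e/2$.

*Proof.* *First $N$ steps.* Take $\zeta=e/(16\iota)$. Apply Lemma C.5 on $\iota$ consecutive intervals, starting at the level $5\xi L=5e/64$ and raising the level by $\zeta$ each time. The total length is

$$\iota ML=O\Big(\frac{\iota^6|\mathcal A|H^2w_e(\bar r+e)}{\nu_{\min}e^2}\Big),$$

which is at most $N$ by (5). The expected number of states with $\phi_N>9e/64$ is then at most $|\mathcal S|2^{-\iota}$. Outside an event of at most that probability, $d_t\le\phi_t\le9e/64$ at all states for all $t\ge N$.

*Last $N$ steps.* Split $[N,2N)$ into residue classes modulo $m$. Each class has at least $N/(2m)$ elements. By Lemma 1(2), the number of visits to a given pair within a class dominates a binomial variable with mean at least $qN/(2m)$. By Chernoff's bound and (5), it falls below $qN/(4m)$ with probability at most $\exp(-qN/(16m))\le2^{-\iota}$. Thus every pair is visited at least $qN/4$ times in $[N,2N)$, except with probability at most $m|\mathcal S||\mathcal A|2^{-\iota}$.

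By Lemma C.2(2), every pair $x$ then has a visit at some time $t\ge N$ with

$$\chi_t^2\le\frac{256\iota^4}{qN}\le\Big(\frac e{16w_e}\Big)^2,$$

where the second inequality uses (5). Since $\sigma(x)+e\le w_e$, this visit has $\omega_t\le e/8$. Now (C.1) and the monotonicity of the tables give

$$0\le Q_{2N}(x)-Q^\circ(x)\le4\xi+\frac e8+\frac{9e}{64}\le\frac{3e}8.$$

Lemma C.1 gives $\|Q_{2N}-Q^*\|_{\rm sp}\le e/2$. The stated probability follows from $m\le N$. ∎

### C.5 Proof of Theorem 1

A test is started only when $g_+-g_->4\xi>\varepsilon/(16L)$. It multiplies this width by at most $3/4$. The initial width is $\bar r$, and there are $\lceil\log_2(e_0/\varepsilon)\rceil$ refinements. Hence there are at most $n_{\rm run}$ runs.

Consider the invariants $\|U-Q^*\|_{\rm sp}\le e$ and $\rho\in[g_-,g_+]$. They hold initially, and they imply the hypotheses of Appendix C.1 for the next run.

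Outside the failure events of Lemmas C.2 and C.4, a rejection implies $g>\rho$, and a non-rejection implies $g<\rho+\xi$. A test therefore preserves the invariants. Outside the failure events of Lemmas C.2 and C.6, so does a refinement followed by halving $e$.

Each run fails with conditional probability at most $22N^2|\mathcal S||\mathcal A|2^{-\iota}\le\delta/n_{\rm run}$. A union bound proves claim 1, and Lemma C.2(1) proves claim 2.

Finally, (6) follows from Lemma 2(1), together with $|\mathcal A|/\nu_{\min}\le1/\eta_{\min}$ and $m/q=H/(\bar\gamma\eta_{\min})$. ∎

### C.6 Proofs of the Corollaries

**Proof of Corollary 1.** Keep the tests unchanged. In a refinement, write $s_t'$ for the sampled successor used in (4). During the first $N$ steps, continue from $s_{t+1}=s_t'$ with probability $1-\lambda$, and otherwise from an independent uniform state. During the last $N$ steps, query the pairs cyclically.

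Lemma C.2, (C.1) and (C.2) still hold. For $t<N$, inequality (C.5) holds with $s_t'$ in place of $s_{t+1}$. By the restart rule, it becomes

$$f_t(s_t)\le\mathbb E_t\Big[z_t\mathbf 1_B(s_t)+f_{t+1}(s_{t+1})-\frac\lambda{|\mathcal S|}\sum_sf_{t+1}(s)\Big].$$

Sum this over $ML$ steps and use $\sum_sf_{t+1}(s)\ge\zeta|B'|$. This gives $M\zeta\,\mathbb E_{t_0}|B'|/|\mathcal S|\le2|B||\mathcal A|Z$. So Lemma C.5 holds with $1/|\mathcal S|$ in place of $\nu_{\min}$.

Cyclic sampling gives the visit counts of Lemma C.6 with $1/(|\mathcal S||\mathcal A|)$ in place of $q$. After these two substitutions, the first term of (5) dominates the second up to a constant, because $w_\varepsilon\le2H(\bar r+\varepsilon)$ and $m\le H$. ∎

**Proof of Corollary 2.** The hard maximum is monotone, commutes with constants and satisfies (2). It also satisfies $\mathcal T(Q)-\mathcal T(Q')=K_{\bar\pi}(Q-Q')$ for some policy $\bar\pi$, since a difference of maxima lies between the smallest and largest coordinate differences.

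As $p(\cdot|x)\ge\beta\nu$, the contraction and state-coverage bounds of Lemma 1 hold for all policies, with $m=1$ and $\tilde\beta=\beta$. In particular, $Q^*$ exists, is unique up to a constant, and has span at most $1/\beta$.

The only other use of domination was pair coverage in the last $N$ steps of a refinement. Uniform actions provide it with $q=\beta\nu_{\min}/|\mathcal A|$, and that part of the proof does not use the drift inequality. Substituting $\bar r\le1$ and $w_\varepsilon=O(1/\beta)$ in (5) proves the claim. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 2

**Construction.** A state $(i,j,c)$ consists of a room $i\in\{1,\dots,n\}$, a counter $j\in\{0,\dots,m-1\}$ and a coin $c\in\{-1,1\}$. There are $k$ *go* actions and $k$ *stay* actions. The reward is $c+\mathbf 1_{\rm stay}$.

Put $j^+=\min\{j+1,m-1\}$ for a go action and $j^+=0$ for a stay action. Call a pair *open* if $j^+=m-1$.

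In case (a), a *group* is the set of all pairs in one room. In case (b), it is the set of pairs in one room that use one given stay action. In both cases there are $nk$ disjoint groups. Given a group $G$ and a bias $\vartheta\in[0,1/2]$, a transition from $x$ draws $u$ uniformly from $[0,1]$ and proceeds as follows.

- If $u\le\alpha$, the coin is redrawn with mean $\vartheta\mathbf 1_G(x)$. Otherwise it is kept.
- If $x$ is open and $u\le b$, the position $(i,j)$ *jumps* to an independent uniform position. Otherwise it becomes $(i,j^+)$.

We verify Assumption 1. From any pair, the next $m-1$ actions of $\mu$ are all go actions with probability $2^{-(m-1)}$. With probability at least $(1-b)^m\ge1/2$, no intermediate jump occurs, and then the last pair is open. With probability $b$, that pair jumps and redraws the coin. This gives each state $s$ a conditional probability of at least $\nu(s)/2$. Hence $\beta_m=2^{-m-1}b$ is valid.

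**Fixed points.** The next coin $c'$ satisfies $c+\mathbb E[c']/\alpha=c/\alpha+\vartheta\mathbf 1_G(x)$. Therefore

$$Q^*_\vartheta=c/\alpha+\tilde Q_\vartheta(i,j,a),$$

where $\tilde Q_\vartheta$ solves the optimality equation of the position MDP with reward $\mathbf 1_{\rm stay}+\vartheta\mathbf 1_G$. The kernel of that MDP does not depend on $\vartheta$, and $\tilde Q_0=\mathbf 1_{\rm stay}$.

Modulo constants, $\tilde Q_\vartheta$ is continuous in $\vartheta$. Indeed, the normalized solutions are bounded, every limit point solves the limiting equation, and that equation has a unique solution.

**Sensitivity.** Let $h=\tilde Q_\vartheta-\tilde Q_0$. We claim that

$$\|h\|_{\rm sp}\le3\varepsilon\quad\Longrightarrow\quad\vartheta\le528\,\tilde\beta\varepsilon.\tag{D.1}$$

Assume $\|h\|_{\rm sp}\le3\varepsilon$. By (3), there is a constant $\rho'$ such that

$$h+\rho'=\vartheta\mathbf 1_G+K_{\bar\pi}h.\tag{D.2}$$

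On the segment from $\tilde Q_0$ to $\tilde Q_\vartheta$, every stay action exceeds every go action at the same state by at least $1-3\varepsilon$. Let $p_+$ be the largest probability, over states, that $\bar\pi$ picks a go action. Then $2p_+\le\bar\gamma\exp(1/m)$, for the following reasons.

- In case (a), $p_+\le[1+\exp((1-3\varepsilon)/\tau)]^{-1}$ and $\bar\gamma=2[1+\exp((1+9\varepsilon)/\tau)]^{-1}$, while $12\varepsilon/\tau\le1/m$.
- In case (b), $2p_+\le\gamma_0+2\exp(-1/(2\tau))$ and $\bar\gamma\ge\gamma_0$, while $\tau$ is small.

Consequently $bp_+^{m-1}\le4\exp(1)\,\tilde\beta\le11\tilde\beta$.

Let $K^\flat$ be the pair kernel of $\bar\pi$ with jumps suppressed. Then $|K_{\bar\pi}h-K^\flat h|\le3\varepsilon b\,\mathbf 1_{\rm open}$. Each room is closed under $K^\flat$, so it carries a stationary law. Under any such law, an open pair requires $m-1$ consecutive go actions and has probability at most $p_+^{m-1}$.

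Integrate (D.2) against a stationary law $\psi$ of the room containing $G$, and then against a stationary law of another room. This gives

$$\rho'\ge\vartheta\psi(G)-33\tilde\beta\varepsilon,\qquad\rho'\le33\tilde\beta\varepsilon.$$

Hence $\vartheta\psi(G)\le66\tilde\beta\varepsilon$. In case (a), $\psi(G)=1$, and (D.1) follows.

In case (b), take $\tau$ small enough that $2\tau\ln(2k)\le\beta_m\gamma_0^{m-1}\varepsilon$. Then (D.1) is immediate unless $\vartheta\ge2\tau\ln(2k)$. All stay actions have the same position transitions, so in its room the action defining $G$ exceeds the other stay actions by exactly $\vartheta$ in $\tilde Q_\vartheta$. On the second half of the segment it therefore has softmax probability at least $1/2$, and greedy probability at least $1/4$. Hence $\psi(G)\ge1/8$, which proves (D.1).

**The family.** Since $528\tilde\beta\varepsilon<1/2$, implication (D.1) shows that $\|h\|_{\rm sp}>3\varepsilon$ at $\vartheta=1/2$. By continuity and (D.1), each group $G$ has a bias $\vartheta_G\le528\tilde\beta\varepsilon$ at which $\|h\|_{\rm sp}=3\varepsilon$.

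The family consists of the null instance $\vartheta=0$ and these $nk$ alternatives. Take $Q^{\rm init}=c/\alpha+\mathbf 1_{\rm stay}$ and $e_0=3\varepsilon$. Every member has $\|Q^*\|_{\rm asp}+2e_0\le1+9\varepsilon$, $\bar r=3$ and $|w-2/\alpha|\le3\varepsilon$.

**Information.** Let $N_G$ be the number of queries in $G$. Under the null, some group has $\mathbb E N_G\le T/(nk)$. Queries outside $G$ have the same law under the null and under this alternative. Even if $u$ is revealed, a query in $G$ has relative entropy at most $-\frac\alpha2\ln(1-\vartheta_G^2)\le\alpha\vartheta_G^2$.

The two targets are $3\varepsilon$ apart, so no output is accurate for both. The two laws of the output are thus at total variation distance at least $1/2$. Pinsker's inequality and the chain rule give

$$\mathbb E N_G\cdot\alpha\vartheta_G^2\ge\tfrac12.\tag{D.3}$$

Therefore $T\ge nk/(2\cdot528^2\,\alpha\tilde\beta^2\varepsilon^2)$. The theorem follows from $|\mathcal S||\mathcal A|=4nmk$, $w_\varepsilon\le3/\alpha$ and $\bar r+\varepsilon\le4$. ∎

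### D.2 Proof of Theorem 3

Take the construction above with $m=k=\alpha=1$ and $n=2$, and let $G$ be room 1. Make one change: when no jump occurs, the go action in room 1 leads to room 2. Start in room 2. We still have $\beta_1=b/4$ and $\tilde Q_0=\mathbf 1_{\rm stay}$.

If $\|h\|_{\rm sp}\le3\varepsilon$, then $p_+\le\exp(-(1-3\varepsilon)/\tau)\le2b$. Let $K^\flat$ suppress both the jumps and the new move. Integrating (D.2) in each room gives $\vartheta\le3\varepsilon(2b+p_+)\le12b\varepsilon$. As before, there is an alternative at span distance exactly $3\varepsilon$ from the null, with $\vartheta_G\le12b\varepsilon$.

Under $\mu$, we have $\mathbb P(i_{t+1}=1)\le b/2+\mathbb P(i_t=1)/2$. By induction $\mathbb P(i_t=1)\le b$, so $\mathbb EN_G\le bT$. Inequality (D.3) now gives $144\,b^3\varepsilon^2T\ge1/2$, which is claim 2.

For claim 1, take $Q^{\rm init}$ and $e_0=3\varepsilon$ as before. Then $\bar\gamma=\gamma_\Omega(1+9\varepsilon)\ge\exp(-(1+9\varepsilon)/\tau)\ge b/3$. Hence $H=4/b$ and $q\ge b^2/96$, while $w_\varepsilon$ and $\bar r$ are bounded by constants. Both terms of the bracket in (5) are $O(b^{-2}\varepsilon^{-2})$. ∎
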